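# A Short Proof of a Corrected Exactness Theorem for Drift Counteraction Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tang, Li, Kolmanovsky, and Zidek stated that every global minimizer of an exponentially weighted nonlinear program maximizes the time a discrete-time system stays in a prescribed set, once the weighting parameter is large enough. We show that this statement is false, even under their second-order and sensitivity assumptions. We then prove the same conclusion with those two assumptions replaced by one first-order constraint qualification. The proof uses only compactness, the mean value theorem, and a geometric sum. For $C^\infty$ data and a polytopic control set, the qualification holds for almost every uniform shift of the state bounds. We also show that the two original assumptions give a local version of the conclusion, and give the global version when combined with the original authors' star-shapedness assumption.**

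## I. Introduction

A system with limited control authority may be unable to remain in its operating region indefinitely. Drift counteraction optimal control (DCOC) asks for inputs that keep it there as long as possible, that is, for inputs that maximize the *time-before-exit*.

Zidek, Bemporad, and Kolmanovsky [3] gave an exact mixed-integer formulation of the discrete-time problem, together with a continuous relaxation that can be suboptimal. Adapting an idea from minimum-time control [4], Tang, Li, Kolmanovsky, and Zidek [1] put exponential weights on the slack variables of that relaxation. Their main theorem [1, Theorem 1] asserts that the resulting nonlinear program (NLP) is exact for all large values of the weighting parameter. Their argument uses two auxiliary programs, a sensitivity theorem, and an exact penalty theorem, under two hypotheses recalled below as Assumptions 1 and 2. The journal version [2] puts these hypotheses into the statement and follows the same route. We know of no other proof.

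**The theorem cannot be proved as stated, because it is false, with or without Assumptions 1 and 2.** We therefore keep its whole conclusion and change its hypothesis. Our Theorem 1 assumes a qualification of Mangasarian–Fromovitz type [5] at certain optimal controls. To prove it, we take a minimizer that exits early and lower its cost by one short step. This needs no auxiliary program, multiplier, second derivative, or cited optimization theorem.

The technique comes from classical exact penalty theory. Han and Mangasarian [6] proved local exactness under the Mangasarian–Fromovitz condition and under second-order conditions, and [7], [8] give general accounts, including global exactness. Here the objective changes with the penalty parameter, so regularity has to be imposed where minimizers accumulate as the parameter tends to infinity. Bounding the later weights by a geometric sum is an idea of [1].

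Section II sets up the problem. Section III proves the corrected theorem and then examines the new and the original hypotheses. Section IV gives the counterexample, and Section V concludes.

## II. Drift Counteraction Optimal Control

The system and its operating region are

$$x_{k+1}=f_d(x_k,u_k),\qquad X=\{x\in\mathbb R^{n_x}:H(x)\le h\}, \tag{1}$$

where $h\in\mathbb R^{n_h}$, and the inputs lie in a nonempty compact convex set $U\subset\mathbb R^{n_u}$. As in [1], $f_d$ and $H$ are of class $C^2$, although Theorem 1 needs only $C^1$.

Fix $x_0\in X$ and a horizon $N\ge1$. A control sequence $u=(u_0,\dots,u_{N-1})\in\mathcal U=U^N$ determines the states $x_k(u)$. Its time-before-exit and the maximum time-before-exit are

$$\kappa(u)=\max\{k\le N:x_0,\dots,x_k(u)\in X\},\qquad m=\max_{u\in\mathcal U}\kappa(u). \tag{2}$$

The DCOC problem is to find $u\in\mathcal U$ with $\kappa(u)=m$. In [1], $m$ is written $\kappa^*(x_0)$.

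## III. Exactness of the Continuous Optimization Approach

For a fixed $M>0$ and a parameter $\theta>1$, the NLP of [1], with the states substituted, is

$$\min_{u\in\mathcal U,\ \varepsilon\in\mathbb R^{N+1}}\ J=\sum_{k=0}^N\theta^{N-k}\varepsilon_k \tag{3a}$$

$$\text{subject to}\quad 0\le\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_N, \tag{3b}$$

$$H(x_k(u))\le h+\mathbf 1M\varepsilon_k,\quad k=0,\dots,N, \tag{3c}$$

where $\mathbf 1$ is the all-ones vector. Define $g_0=0$ and, for $k\ge1$,

$$c_{ki}(u)=\frac{H_i(x_k(u))-h_i}{M},\qquad g_k(u)=\max\Big\{0,\ \max_{1\le j\le k,\ 1\le i\le n_h}c_{ji}(u)\Big\}. \tag{4}$$

The solutions of the DCOC problem form the nonempty compact set $S=\{u\in\mathcal U:g_m(u)=0\}$. If $m<N$, let $S^*$ be the set of minimizers of $g_{m+1}$ over $S$. These are the optimal controls whose first violation is smallest. If $m=N$, let $S^*=\emptyset$.

*Assumption R:* For each $\bar u\in S^*$ there is $w\in\mathcal U$ such that

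$$\nabla c_{ki}(\bar u)^\top(w-\bar u)<0\quad\text{whenever }1\le k\le m\text{ and }c_{ki}(\bar u)=0.$$

In words, wherever such a trajectory touches a state bound before its exit, one admissible change of control moves it inward to first order.

**Theorem 1:** Under Assumption R, there is $\theta_0>1$ such that, for every $\theta\ge\theta_0$, every global minimizer $(u^*,\varepsilon^*)$ of (3) has $\varepsilon_0^*=\dots=\varepsilon_m^*=0$. In particular, $u^*$ solves the DCOC problem.

*Proof:* Every feasible point of (3) has $\varepsilon_k\ge g_k(u)$ for all $k$, and the choice $\varepsilon_k=g_k(u)$ is feasible. Hence the global minimizers of (3) are the points with $\varepsilon_k=g_k(u)$ for which $u$ minimizes

$$F_\theta(u)=\sum_{k=0}^N\theta^{N-k}g_k(u) \tag{5}$$

over $\mathcal U$. Since $0\le g_0\le\dots\le g_N$, it suffices to show that $g_m(u)=0$ for such $u$. If $m=N$, this holds because $\min F_\theta=0$. So let $m<N$. We will use the bound

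$$\sum_{k=l+1}^N\theta^{N-k}<\frac{\theta^{N-l}}{\theta-1},\qquad 0\le l\le N. \tag{6}$$

Suppose the theorem fails. Then there are $\theta_n\to\infty$ and minimizers $u^n$ of $F_{\theta_n}$ with $g_m(u^n)>0$. By compactness we may assume $u^n\to\bar u\in\mathcal U$.

*Step 1: The limit lies in $S^*$.* For any $v\in S$, divide $F_{\theta_n}(u^n)\le F_{\theta_n}(v)$ by $\theta_n^{N-m-1}$ and use (6) to get

$$\theta_n\,g_m(u^n)+g_{m+1}(u^n)\le g_{m+1}(v)+\frac{g_N(v)}{\theta_n-1}.$$

Letting $n\to\infty$ gives $g_m(\bar u)=0$ and $g_{m+1}(\bar u)\le g_{m+1}(v)$. Thus $\bar u\in S^*$.

*Step 2: A short step lowers the cost.* Take $w$ from Assumption R. By continuity, there are $a>0$ and an open ball $B$ around $\bar u$ such that each $c_{ki}$ with $1\le k\le m$ either is negative on $B$ or satisfies

$$\nabla c_{ki}(u')^\top(w-u)\le-a\quad\text{for all }u,u'\in B.$$

Each $g_k$ is a finite maximum of $C^1$ functions, so it is Lipschitz on $\mathcal U$. Let $b$ be a common Lipschitz constant multiplied by the diameter of $\mathcal U$.

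Fix $n$ so large that $u=u^n\in B$ and $\theta=\theta_n>1+b/a$. Put $v=u+t(w-u)\in\mathcal U$, with $t\in(0,1]$ so small that $v\in B$ and $at\le g_m(u)$. By the mean value theorem, each $c_{ki}(v)$ with $1\le k\le m$ is negative or at most $c_{ki}(u)-at$. Together with the Lipschitz bound, this gives

$$g_k(v)-g_k(u)\le\begin{cases}0,&k<m,\\-at,&k=m,\\bt,&k>m.\end{cases}$$

Therefore, by (6),

$$F_\theta(v)-F_\theta(u)\le t\,\theta^{N-m}\Big(-a+\frac b{\theta-1}\Big)<0,$$

which contradicts the minimality of $u$. ∎

The proof of the corrected theorem is now complete. The rest of this section concerns hypotheses.

Assumption R is vacuous when $m=0$ or $m=N$. It also holds if the $c_{ki}$ with $1\le k\le m$ are convex and are all negative at some $w\in\mathcal U$, since then $\nabla c_{ki}(\bar u)^\top(w-\bar u)\le c_{ki}(w)<0$ for each active constraint. Without convexity, it is generic in the following sense. This is a standard application of Sard's theorem, and closely related results appear in [9], [10].

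**Proposition 1:** Let $f_d$ and $H$ be $C^\infty$, and let $U$ be a polytope. For almost every $\tau\in\mathbb R$ with $H(x_0)\le h+\mathbf 1M\tau$, Assumption R, and hence the conclusion of Theorem 1, holds with $h+\mathbf 1M\tau$ in place of $h$.

*Proof:* The shift replaces each $c_{ki}$ by $c_{ki}-\tau$. Suppose Assumption R fails at $\bar u$. Let $I\ne\emptyset$ be the set of active indices $j=(k,i)$ in that assumption, so $c_j(\bar u)=\tau$ for $j\in I$. The convex set $\{(\nabla c_j(\bar u)^\top(w-\bar u))_{j\in I}:w\in\mathcal U\}$ misses the open negative orthant. By separation, there are $\bar\nu_j\ge0$ with sum $1$ such that

$$\sum_{j\in I}\bar\nu_j\nabla c_j(\bar u)^\top(w-\bar u)\ge0\quad\text{for all }w\in\mathcal U.$$

Let $\Phi$ be the face of $\mathcal U$ whose relative interior contains $\bar u$. Consider the function $(u,\nu)\mapsto\sum_{j\in I}\nu_jc_j(u)$ on the affine space $\operatorname{aff}\Phi\times\{\nu:\sum_j\nu_j=1\}$. At $(\bar u,\bar\nu)$, its derivative in $u$ vanishes by the last inequality, and its derivative in $\nu$ vanishes because the $c_j(\bar u)$ are equal. So $\tau$ is a critical value. By Sard's theorem, the critical values of a real $C^\infty$ function on a finite-dimensional affine space form a null set. Since there are finitely many pairs $(I,\Phi)$, the claim follows. ∎

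We next recall the hypotheses of [1]. The first two concern the following problem in $z=(u,\varepsilon)$, with parameter $\eta\in\mathbb R^{m+1}$:

$$\begin{aligned}&\min_{u\in\mathcal U,\ \varepsilon}\ \phi=\sum_{k=m+1}^N\theta^{N-k}\varepsilon_k\\&\text{subject to (3c)},\quad\varepsilon_m\le\dots\le\varepsilon_N,\quad\varepsilon_k=\eta_k\ \ (0\le k\le m).\end{aligned} \tag{7}$$

So that multipliers make sense, $U$ is here described by finitely many $C^2$ inequalities. Given a local minimizer $\bar z$ of (7) with $\eta=0$, let $G_j\le0$, $j\in A$, be the inequalities active at $\bar z$, and put

$$C(z)=\big(\varepsilon_0,\dots,\varepsilon_m,\,(-G_j(z))_{j\in A}\big).$$

*Assumption 1 (strong second-order conditions):* For each $\theta>1$, problem (7) with $\eta=0$ has a local minimizer $\bar z$ at which the Jacobian $DC(\bar z)$ has full row rank. Moreover, there are $\lambda_k\in\mathbb R$ and $\mu_j>0$ such that

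$$\mathcal L=\phi+\sum_{k\le m}\lambda_k\varepsilon_k+\sum_{j\in A}\mu_jG_j$$

is stationary at $\bar z$, with Hessian positive definite on $\ker DC(\bar z)$.

These conditions are unchanged if the states are kept as variables, because the dynamics determine them as $C^2$ functions of $u$. Under Assumption 1, the sensitivity theorem [11, Theorem 3] extends $\bar z$ to a $C^1$ branch $z(\eta)$ of local minimizers of (7), for $\eta$ near $0$, with

$$\frac{\partial\,\phi(z(\eta))}{\partial\eta_k}\Big|_{\eta=0}=-\lambda_k. \tag{8}$$

*Assumption 2 (bounded sensitivity):* For some $L>0$, this branch satisfies $|\partial\varepsilon_i/\partial\eta_k|\le L$ at $\eta=0$ whenever $k\le m<i$ and $\theta>1$.

The third hypothesis is used in [1] only to treat local minimizers. Let $Z$ be the feasible set of (3).

*Assumption 3 (star-shapedness):* Problem (3) has a global minimizer $z^*$ such that, for each $z\in Z$, the point $z+r(z^*-z)$ lies in $Z$ for all small $r\ge0$.

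**Theorem 2:** Let Assumptions 1 and 2 hold, and let $\theta\ge L+1$. Then $\bar z$ is a strict local minimizer of (3). If Assumption 3 also holds for this $\theta$, then $\bar z$ is the only global minimizer of (3), so the conclusion of Theorem 1 holds for this $\theta$.

The local assertion is the part of [1, Lemma 1] that survives, and it is an instance of second-order exactness [6]. The multiplier estimate below is that of [1], and the added quadratic term is the augmented Lagrangian device [12].

*Proof:* By (8), Assumption 2, and (6), for every $k\le m$,

$$|\lambda_k|<\frac{L\,\theta^{N-m}}{\theta-1}\le\theta^{N-k}.$$

We have $\bar z\in Z$ and $C(\bar z)=0$, and all components of $C$ are nonnegative on $Z$. Hence, for some $\alpha>0$,

$$J=\mathcal L+\sum_{k\le m}(\theta^{N-k}-\lambda_k)\varepsilon_k-\sum_{j\in A}\mu_jG_j\ \ge\ \mathcal L+\alpha\|C\|_2\quad\text{on }Z,$$

with equality at $\bar z$. Finsler's lemma [13] states that if a symmetric matrix $Q$ is positive definite on $\ker D$, then $Q+\rho D^\top D$ is positive definite for all large $\rho$. So, for some $\rho>0$, the function $\mathcal L+\rho\|C\|_2^2$ has zero gradient and positive definite Hessian at $\bar z$, and thus a strict local minimum there. Near $\bar z$ we have $\alpha\|C\|_2\ge\rho\|C\|_2^2$, which proves the first assertion.

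Under Assumption 3, $Z$ contains the whole segment from any $z\in Z$ to $z^*$. Indeed, since $Z$ is closed, the longest initial piece lying in $Z$ contains its endpoint, and the assumption extends that piece unless the endpoint is $z^*$. As $J$ is linear, $J\le J(\bar z)$ on the segment from $\bar z$ to $z^*$, so strictness forces $z^*=\bar z$. The same argument applies to the segment joining any other global minimizer to $z^*=\bar z$. ∎

Assumption R is closely related to the rank condition in Assumption 1. For $m<N$, the normalized cost $\phi/\theta^{N-m-1}$ tends to $\varepsilon_{m+1}$ as $\theta\to\infty$. Each $\bar u\in S^*$, with slacks $g_k(\bar u)$, is a global minimizer of this limiting version of (7) with $\eta=0$. If the rank condition holds there, some direction fixes $\varepsilon_0,\dots,\varepsilon_m$ and gives every active $G_j$ a negative derivative. A short step in that direction supplies $w$. Thus *the statement of [1] becomes true if its rank condition is imposed at the global minimizers for $\theta=\infty$*. The rest of Assumption 1 and all of Assumption 2 can then be dropped.

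## IV. A Counterexample to the Original Statement

### A. The System

Let $x=(y,p,q,s)$, $x_0=(-1,0,0,1)$, $H(x)=y$, $h=0$, $U=[-1,1]$, and $N=3$. We take $M=1$, since another value only rescales the slacks. With the $C^2$ function $\psi(v)=\min\{v,0\}^3$, define

$$f_d(x,v)=s\,\big(-v^7,\ 3+\psi(v),\ 6-v,\ 0\big)+(1-s)\,\big(p+v^2,\ q,\ 0,\ 0\big). \tag{9}$$

The constrained coordinate takes the values

$$y_1=-u_0^7\in[-1,1],\qquad y_2=3+\psi(u_0)+u_1^2\in[2,4],\qquad y_3=6-u_0+u_2^2\in[5,8].$$

Hence $m=1$, and $u$ solves the DCOC problem exactly when $u_0\ge0$.

**Proposition 2:** For this system and every $\theta>1$, problem (7) with $\eta=0$ has exactly one local minimizer, and Assumptions 1 and 2 hold there. Nevertheless, for every $\theta\ge313$, every global minimizer of (3) has $\varepsilon_1>0$ and time-before-exit $0$.

The next two subsections prove the two assertions.

### B. Assumptions 1 and 2 Hold

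For $\eta=0$, feasibility in (7) forces $u_0\in[0,1]$, where $\psi$ vanishes. The feasible set is therefore convex, and on it

$$\phi=\theta\varepsilon_2+\varepsilon_3\ge\theta(3+u_1^2)+6-u_0+u_2^2\ge3\theta+5. \tag{10}$$

Equality holds only at the point $\bar z$ with $u=(1,0,0)$ and $\varepsilon=(0,0,3,5)$. By convexity, this is the only local minimizer.

The active inequalities are $u_0-1\le0$, $y_2-\varepsilon_2\le0$, and $y_3-\varepsilon_3\le0$. Their gradients, together with those of $\varepsilon_0$ and $\varepsilon_1$, are linearly independent, and the common kernel is the $(u_1,u_2)$-plane. With $\mu=(1,\theta,1)$ and $\lambda=0$, the Lagrangian near $\bar z$ is

$$\mathcal L=3\theta+5+\theta u_1^2+u_2^2.$$

This verifies Assumption 1.

For small $\eta$, the branch of minimizers is $u=(1,0,0)$, $\varepsilon=(\eta_0,\eta_1,3,5)$. It is even the global minimizer for small $\eta$, because any feasible point with $u_0<0$ costs at least $3\theta+6-\theta|\eta_1|^{3/7}$. All derivatives in Assumption 2 are zero, so that assumption holds with any $L>0$.

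### C. Exactness Fails

Let $\theta\ge313$ and $\sigma=(2\theta)^{-1/4}$, so that $\sigma<1/5$ and $\theta\sigma^4=1/2$. Then

$$F_\theta(-\sigma,0,0)=\theta^2\sigma^7+\theta(3-\sigma^3)+6+\sigma=3\theta+6+\sigma-\frac1{4\sigma}<3\theta+5.$$

By (10), every control with $u_0\ge0$ costs at least $3\theta+5$. Global minimizers of $F_\theta$ exist by compactness, so they all have $u_0<0$. For them, $\varepsilon_1=y_1>0$ and $\kappa(u)=0$. This proves Proposition 2. ∎

### D. Comparison with the Original Argument

Lemma 1 of [1], which is Lemma 2 of [2], asserts that (7) and a penalized version of it have the same minimizers. The proof in [1] starts from a minimizer of (7) and compares second-order conditions at that point. It does not exclude minimizers of the penalized problem elsewhere. In the example, the cheaper controls approach $u=(0,0,0)\in S^*$, far from the control of $\bar z$. There $y_1=0$ and $\nabla y_1=0$, so Assumption R fails.

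If $\psi$ is replaced by $0$, then $u=(1,0,0)$ is the only minimizer of $F_\theta$, and (3) is exact for every $\theta>1$. Yet problem (7) with $\eta=0$ keeps the same unique minimizer $\bar z$ and the same data near it. No condition on (7) near its minimizers for finite $\theta$ can therefore distinguish the exact system from the inexact one.

## V. Conclusions

Under Assumption R, every global minimizer of the exponentially weighted NLP maximizes the time-before-exit once $\theta$ is large. The reason is that a first-order decrease of the violation at time $m$ outweighs all later increases. Assumptions 1 and 2 of [1] do not imply this conclusion. They yield a strict local minimizer with the maximum time-before-exit, and that point is the unique global minimizer when Assumption 3 also holds.
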